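# Sample-Optimal Distributed Quantum Inner Product Estimation under Causal Gate-Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed inner product estimation (DIPE) compares two unknown $n$-qubit states held by separate platforms. Its optimal cost, $\Theta(\max\{\sqrt{2^n}/\varepsilon,1/\varepsilon^2\})$ copies, was derived for platforms that implement the requested unitaries exactly. We show that the same number of copies gives error $\varepsilon+O(\eta)$ when every shot has an unknown implementation error of total size $\eta$. The errors may be coherent, gate dependent, non-Markovian within a shot, and different on the two platforms. We assume that they are independent between shots and causal, so that a recorded bit does not depend on later gates. The protocol uses no calibration and no trusted gate. It measures a shared random basis through $O(\log n)$ stages of Clifford gates and mid-circuit readout, privately re-randomized in every shot. Its analysis rests on a new consequence of Pauli contextuality: no causal device can steer such a measurement into a small set of stabilizer states. In contrast, the usual protocol, which repeats Haar random unitaries, needs $\Omega(\eta2^n/n)$ copies for $\eta\ge2^{-n/3}$, whatever the post-processing. Our constants are universal but large, so the results concern scaling.

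## I. Introduction

When a quantum processor cannot be simulated classically, its output can still be compared with that of another processor. Elben *et al.* [1] introduced this idea of cross-platform verification, and Zhu *et al.* [2] carried it out across different hardware. Its central step is DIPE: estimating $\mathrm{Tr}[\rho\sigma]$ by local operations and classical communication. Anshu, Landau and Liu [3] proved that $\Theta(\max\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ copies are necessary and sufficient, where $d=2^n$. Zheng *et al.* [4] showed that global Clifford circuits achieve $O(\sqrt d/\varepsilon^2)$. Worst-case bounds have since appeared for single-qubit ensembles [5] and for purity estimation with two-layer Clifford circuits [6].

However, these guarantees assume exact gates, and the assumption matters. The optimal estimator multiplies a collision frequency by $d+1$. If each platform outputs $0^n$ with probability $\eta$, its bias on maximally mixed inputs is $\eta^2(d-1/d)$. Errors of order $2^{-n/2}$ therefore already produce a constant bias. Zheng *et al.* [4] list robustness to imperfectly implemented unitaries as an open problem. It contains two questions:

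(i) Can better post-processing repair the usual protocol?

(ii) Can any protocol keep the optimal sample complexity when no quantum gate is trusted?

Earlier treatments of noise in randomized measurements need more structure. Robust shadow estimation [7] assumes gate-independent noise, and its local version has been applied to overlaps [8]. Noise inversion [9] uses a characterized noise model. Randomized compiling [10] relies on the errors being essentially independent of the twirling gates. Closest to our setting, Brieger *et al.* [11] allow arbitrary gate-dependent Markovian noise. They bound the bias of a linear shadow estimate by the noise strength times the stabilizer norm of the observable, which can be exponentially large.

In this work, we answer (ii) positively for qubit platforms with mid-circuit measurement, assuming errors that are causal and independent between shots. Our protocol has the optimal sample complexity and an additional error $O(\eta)$, which is also of optimal order. We answer (i) negatively for the Haar ensemble: when $\eta\ge2^{-n/3}$, every post-processing needs $\Omega(\eta d/n)$ copies. The two protocols can measure in identically distributed bases, so this exponential gap comes from how the measurement is carried out.

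The upper bound uses the contextuality of multi-qubit Pauli operators [12]. Hidden-variable bounds and agreement games for these operators were studied by Bankston [13]. Here we prove a superexponential tail bound and apply it to sequential measurements. The lower bound adapts the moment-matching method from classical distribution estimation and tolerant testing [14].

Section II gives the error model, the protocol and the main theorem. Section III analyzes staged Clifford circuits, and Section IV treats repeated circuits. Proofs are in the appendices.

## II. General Framework for DIPE with Errors

We write $\mathcal P_k=\{I,X,Y,Z\}^{\otimes k}$, and $\mathrm{Cl}_k$ for the $k$-qubit Clifford group. The set of pure stabilizer states is $\mathrm{Stab}_k$, with uniform probability measure $\mu$. For a function $f$ on this set, $\|f\|_r=(\mathbb E_{s\sim\mu}|f(s)|^r)^{1/r}$. Global phases are ignored.

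### A. Error Model

Let $b(k)=\lceil k/40\rceil$. Put $k_0=n$ and $k_j=k_{j-1}-b(k_{j-1})$, stopping at $k_R=0$. Then $R=O(\log n)$.

A *staged circuit* is a list $\mathbf G=(G_1,\dots,G_R)$ with $G_j\in\mathrm{Cl}_{k_{j-1}}$. Stage $j$ applies $G_j$ to the $k_{j-1}$ unmeasured qubits. It then measures the first $b(k_{j-1})$ of them and records a string $z_j$. With perfect gates, $z=(z_1,\dots,z_R)$ has the law obtained by applying $G_R\cdots G_1$ and measuring all qubits. A staged circuit needs $\sum_jO(k_j^2)=O(n^2)$ gates [15] and no feed-forward.

We describe the behavior of hardware in one shot by a *causal response*, that is, a conditional distribution

$$
\pi(z|\mathbf G)=\prod_{j=1}^R\pi_j(z_j\,|\,G_1,z_1,\dots,G_{j-1},z_{j-1},G_j).
$$

Any physical process has this form if it receives $G_{j+1}$ only after $z_j$ is recorded.

**Definition 1 (Accurate platforms).** In each shot, a platform holding $\rho$ is asked to apply a unitary $V$ and then a staged circuit. The platform is *$\eta$-accurate* if the following hold.

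1. Each shot has a causal response. It may depend on $V$, on the index of the shot, and on the unknown states, but not on the circuits or outcomes of other shots. Given the circuits, all shots on both platforms are independent.
2. For every $V$, and every rule choosing $G_j$ as a function of $z_1,\dots,z_{j-1}$, the law of $z$ is within total variation distance $\eta$ of its ideal law for $V\rho V^\dagger$.

By the triangle inequality, condition 2 holds if, for every history, stage $j$ has error at most $\eta_j$ in half the diamond norm, with $\sum_j\eta_j\le\eta$. Here $V$ counts as part of the first stage. The error of a gate may depend on all earlier gates and outcomes in the shot, including any twirling gates. Classical computation is trusted, and the hardware learns the protocol's random choices only through the circuit it runs.

### B. Protocol

For $C\in\mathrm{Cl}_n$, let $\mathcal B(C)=\{C^\dagger|a\rangle:a\in\{0,1\}^n\}$, regarded as an unordered basis. Fix a unitary ensemble $\mathcal E$, which may be $\{I\}$. One round has two steps.

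**Step 1. Randomized measurements.** The platforms share independent samples $V\sim\mathcal E$ and $C\sim\mathrm{Cl}_n$. Each platform performs $m$ shots, using fresh private randomness in every shot.

1. Draw $U$ uniformly among the Cliffords with $\mathcal B(U)=\mathcal B(C)$.
2. Draw $G_2,\dots,G_R$ uniformly and independently, and set $G_1=(G_R\cdots G_2)^{-1}U$. Compile each $G_j$ from its own tableau alone.
3. Run $V$ and then $\mathbf G$, obtaining $z$. Record the label $a$ for which $C^\dagger|a\rangle=U^\dagger|z\rangle$.

Here $U=BC$, with $B$ a random Clifford that permutes the computational basis up to phases. The sampling and relabeling take polynomial time per shot [15].

**Step 2. Classical post-processing.** From the labels $a_1,\dots,a_m$ and $b_1,\dots,b_m$ of the two platforms, compute the usual collision statistic [1, 3, 4]

$$
X=\frac{d+1}{m^2}\sum_{i,j=1}^m\mathbf 1[a_i=b_j]-1 .
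$$

The output $\hat\omega$ is the mean of $X$ over $N$ rounds. Each platform uses $Nm$ copies.

### C. Sample Complexity

**Theorem 2.** There is a universal constant $c$ such that, for all $n$-qubit states $\rho,\sigma$ and all $\eta$-accurate platforms,

$$
\Big(\mathbb E\,\big|\hat\omega-\mathrm{Tr}[\rho\sigma]\big|^2\Big)^{1/2}\le c\left(\sqrt{\frac d{Nm^2}+\frac1{Nm}+\frac vN}+\eta\right).\tag{1}
$$

Here $v=1$ for arbitrary $\mathcal E$, and $v=1/d$ if $\mathcal E$ is a unitary 4-design. Consequently, for $\varepsilon\in(0,1)$, the error is at most $\varepsilon+10c\eta$ with probability at least $0.99$ using

- $Nm=O(\sqrt d/\varepsilon^2)$ copies and only Clifford gates, when $\mathcal E=\{I\}$;
- $Nm=O(\max\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ copies, when $\mathcal E$ is a 4-design.

The proof is in Appendix B. It also covers $d^{-3}$-approximate 4-designs in diamond norm, which have polynomial-size circuits [16]. Running both roles on one platform estimates its purity with the same guarantee.

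The second copy bound matches the lower bound of [3], which holds even for perfect hardware. An error of order $\eta$ is unavoidable as well. Take $\sigma=|0\rangle\langle0|$, and let $|1\rangle$ be orthogonal to $|0\rangle$. An $\eta$-accurate platform holding $\rho=\sigma$ can behave exactly like a perfect one holding $(1-\eta)\sigma+\eta|1\rangle\langle1|$, and the two inner products differ by $\eta$.

## III. DIPE with Staged Clifford Circuits

### A. A No-Steering Theorem

Draw $G_1,\dots,G_R$ uniformly and independently, and draw $z$ from a causal response $\pi$. Call $S=(G_R\cdots G_1)^\dagger|z\rangle$ the *reported state*, and define its density

$$
\nu_\pi(s)=|\mathrm{Stab}_n|\,\Pr[S=s].
$$

A device inflates the collision rate by concentrating this density. A device that saw the entire circuit before answering could always report one preferred element of each basis, giving $\|\nu\|_2^2=d$. Causality prevents this, with no assumption of accuracy.

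**Theorem 3 (No steering).** Let $\pi$ be any causal response on any number $n$ of qubits. For every $A\subseteq\mathrm{Stab}_n$ and every integer $t\ge2$,

$$
\Pr[S\in A]\le2^{110(t+6)+1}\,\mu(A)^{1-1/t}.\tag{2}
$$

Consequently, $\|\nu_\pi\|_r\le K_r:=2^{110(r+8)}$ for every integer $r\ge1$.

The device must commit to the signs of some Pauli operators before it learns which commuting operators will complete the basis. To favor $A$, it needs a sign assignment that correlates with many states of $A$. The next lemma shows that any assignment correlates with extremely few stabilizer states.

**Lemma 4.** Let $O$ be a Hermitian operator on $\ell\ge1$ qubits with $|\mathrm{Tr}[PO]|\le1$ for all $P\in\mathcal P_\ell$. Then

$$
\Pr_{s\sim\mu}\big[\,|\langle s|O|s\rangle|>2^{-\ell/20}\big]\le2^{2\ell-\ell^2/100}.
$$

To follow a target set through one stage, let $A\subseteq\mathrm{Stab}_k$, $G\in\mathrm{Cl}_k$ and $y\in\{0,1\}^b$, and define

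$$
A_{G,y}=\{s\in\mathrm{Stab}_{k-b}:\ G^\dagger(|y\rangle\otimes|s\rangle)\in A\}.
$$

**Lemma 5.** For $k\ge1$, $b=b(k)$ and uniform $G$,

$$
\mathbb E_G\max_y\mu(A_{G,y})\le\big(1+4\cdot2^{-k/50}\big)\mu(A)+2^{5k-k^2/110}.
$$

Thus even the best choice of outcome gains almost nothing until few qubits remain. Both lemmas and Theorem 3 are proved in Appendix A.

Theorem 3 is specific to qubits in the following sense. For qudits of odd prime dimension, commuting Weyl operators multiply without phases [17]. Answering $+1$ to all of them is a causal response that selects one element of every stabilizer basis, so the analogous theorem is false.

### B. From No Steering to Stability

An accurate platform differs from a perfect one by at most a small multiple of another causal response.

**Lemma 6.** Let $\pi$ satisfy condition 2 of Definition 1, and let $\pi^\circ$ be the ideal response. There is a causal response $\tau$ with $|\pi-\pi^\circ|\le2\eta\tau$ pointwise. Consequently, $\|\nu_\pi-\nu_{\pi^\circ}\|_r\le2\eta K_r$.

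See Appendix B for the proof. The lemma upgrades closeness in total variation to closeness in every fixed $L^r$ norm, with no dependence on $n$. The case $r=4$ controls both the bias and the variance of $X$.

## IV. DIPE with Repeated Circuits

We now consider the usual protocol, in which each sampled unitary is run many times. Simple errors suffice to defeat it. An *$\eta$-replacement error* assigns to each unitary $U$ a number $\eta_U\le\eta$ and a distribution on strings. In every shot with $U$, independently with probability $\eta_U$, the outcome is replaced by a sample from that distribution. Such errors are causal and independent between shots, and we take them to be the same on both platforms.

**Theorem 7.** Let $n$ be sufficiently large and $2^{-n/3}\le\eta\le1$. Consider a protocol that draws independent Haar unitaries $U_1,\dots,U_N$ and measures $m_t\ge1$ copies after $U_t$ on each platform, with $N$ and the $m_t$ fixed in advance. Its output may be any function of all unitaries and outcomes. Suppose it estimates $\mathrm{Tr}[\rho\sigma]$ within $1/3$ with probability at least $2/3$, for all states and all $\eta$-replacement errors. Then

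$$
\sum_tm_t=\Omega(\eta\,2^n/n).
$$

The proof is in Appendix C. In particular, any inverse-polynomial error raises the cost of this protocol from $2^{n/2}$ to at least $2^n/\mathrm{poly}(n)$.

Some restriction on memory between shots is also necessary. Suppose $k$ copies of a Haar state have been measured one at a time in adaptively chosen orthonormal bases. The conditional state of the next copy is then at least $I/(d+k)$, by the inequality underlying the purity lower bound of [18]. Hardware that remembers all earlier shots on both platforms can produce this state from $I/d$ by replacing its input with probability $k/(d+k)$. It thereby imitates a common pure state exactly for $\eta d$ shots, so every such protocol needs $\Omega(\eta d)$ copies against it.

## V. Conclusions

Private re-randomization and staged readout preserve the optimal sample complexity of DIPE under causal errors that are independent between shots. Table I summarizes the results.

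| Measurement | Hardware | Estimation error | Copies per platform |
|---|---|---|---|
| Repeated Haar unitaries [3] | perfect | $\varepsilon$ | $\Theta(\max\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ |
| Repeated Haar unitaries | $\eta$-replacement, $\eta\ge d^{-1/3}$ | $1/3$ | $\Omega(\eta d/n)$ |
| Staged Clifford | $\eta$-accurate | $\varepsilon+O(\eta)$ | $O(\sqrt d/\varepsilon^2)$ |
| 4-design, then staged Clifford | $\eta$-accurate | $\varepsilon+O(\eta)$ | $O(\max\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ |

*Table I. Worst-case sample complexity of DIPE, with $d=2^n$.*

Several questions remain. Our value of $K_r$ is far too large to give guarantees at experimental sizes, and its best value is unknown. We do not know whether Theorem 2 can be achieved without mid-circuit measurement, or with a nearly linear number of gates. It would also be useful to extend Theorem 7 to the Clifford ensemble.

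---

# Supplemental Material

Appendix A proves the no-steering theorem. Appendix B derives the sample complexity, and Appendix C proves the lower bound.

## Appendix A: Proof of the No-Steering Theorem

### 1. Correlation with a Sign Assignment

*Proof of Lemma 4.* The bound is trivial for $\ell\le200$, so let $\ell>200$. Set $O_\ell=O$. For $j=\ell,\dots,1$, draw an independent uniform $H_j\in\mathrm{Cl}_j$ and put

$$
O_{j-1}=(\langle0|\otimes I)\,H_jO_jH_j^\dagger\,(|0\rangle\otimes I).
$$

Then $O_0=\langle s|O|s\rangle$ for a uniform stabilizer state $s$. Each Pauli trace of $O_{j-1}$ is an average of two signed Pauli traces of $O_j$, so all these traces stay in $[-1,1]$. Let $h_j=\mathrm{Tr}[O_j^2]$. Then $h_{j-1}\le h_j$ and $h_\ell\le2^\ell$.

Condition on $O_j$, and write $D=2^j$ and $o(Q)=\mathrm{Tr}[QO_j]$. The operator $P=H_j^\dagger Z_1H_j$ is a uniform nonidentity Pauli with a uniform sign. Expanding the projector $(I+P)/2$ gives

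$$
h_{j-1}=\tfrac14(h_j+\xi),\qquad\xi=2\,\mathrm{Tr}[PO_j^2]+\mathrm{Tr}[PO_jPO_j].
$$

We have $\mathrm{Tr}[PO_jPO_j]=D^{-1}\sum_Q\chi(P,Q)\,o(Q)^2$, where $\chi=\pm1$ is the commutation character. Parseval's identity therefore gives

$$
\sum_{P\in\mathcal P_j}\mathrm{Tr}^2[PO_jPO_j]=\sum_Qo(Q)^4\le\sum_Qo(Q)^2=Dh_j,
$$

$$
\sum_{P\in\mathcal P_j}\mathrm{Tr}^2[PO_j^2]=D\,\mathrm{Tr}[O_j^4]\le Dh_j^2 .
$$

The random sign removes the cross term in $\xi^2$, so $\mathbb E\xi^2\le D(4h_j^2+h_j)/(D^2-1)$. For $h_j>0$, it follows that

$$
\Pr[h_{j-1}>h_j/3\mid O_j]=\Pr[\xi>h_j/3\mid O_j]\le\frac{12(4+1/h_j)}D.\tag{A1}
$$

Call step $j$ *bad* if $j>\ell/5$, $h_j>2^{-\ell/10}$ and $h_{j-1}>h_j/3$. By (A1), each step is bad with conditional probability at most $p=60\cdot2^{-\ell/10}<1$, given all earlier steps.

Suppose $|O_0|>2^{-\ell/20}$. Then every $h_j$ exceeds $2^{-\ell/10}$. Hence fewer than $1.1\ell/\log_23<0.7\ell$ steps can satisfy $h_{j-1}\le h_j/3$. At least $0.8\ell$ steps have $j>\ell/5$, so at least $\ell/10$ steps are bad. A union bound over sets of steps bounds the probability of this event by

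$$
2^\ell p^{\ell/10}\le2^{2\ell-\ell^2/100}.\qquad\blacksquare
$$

### 2. One Stage

*Proof of Lemma 5.* We first treat a single measured qubit. Let $B\subseteq\mathrm{Stab}_\ell$ and $D=2^\ell$. For a signed nonidentity Pauli $P$, let $\beta(P)$ be the fraction of the stabilizer states fixed by $P$ that lie in $B$. A uniform stabilizer state is fixed by $P$ with probability $1/(2(D+1))$. Therefore

$$
\tfrac12\big(\beta(P)-\beta(-P)\big)=(D+1)\,\mathbb E_s\big[\mathbf 1_B(s)\langle s|P|s\rangle\big].
$$

For $P\in\mathcal P_\ell\setminus\{I\}$, let $o(P)$ be the sign of this number, and put $O=D^{-1}\sum_{P\ne I}o(P)P$. This operator satisfies the hypothesis of Lemma 4. Also $|\langle s|O|s\rangle|\le1$ for every stabilizer state.

For $H\in\mathrm{Cl}_\ell$ and $x\in\{0,1\}$, we have $\mu(B_{H,x})=\beta((-1)^xH^\dagger Z_1H)$. Averaging over uniform $H$ yields

$$
\mathbb E_H\frac{|\mu(B_{H,0})-\mu(B_{H,1})|}2=\frac D{D-1}\mathbb E_s\big[\mathbf 1_B(s)\langle s|O|s\rangle\big]\le2\Big(2^{-\ell/20}\mu(B)+2^{2\ell-\ell^2/100}\Big).\tag{A2}
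$$

Now consider all $b$ measured qubits. For $u\in\{0,1\}^b$, define $F_G(u)=\mathbb E_y(-1)^{u\cdot y}\mu(A_{G,y})$, with $y$ uniform. Fourier inversion gives

$$
\max_y\mu(A_{G,y})\le F_G(0)+\sum_{u\ne0}|F_G(u)|.\tag{A3}
$$

The Clifford group acts transitively on stabilizer states, so $\mathbb E_GF_G(0)=\mu(A)$. Multiplying $G$ on the left by a CNOT circuit on the first $b$ qubits preserves its law. Hence $\mathbb E_G|F_G(u)|$ is the same for all $u\ne0$, and we take $u=(0,\dots,0,1)$.

Put $\ell=k-b+1$. Write $G=(I_{b-1}\otimes H)G'$, with independent uniform $H\in\mathrm{Cl}_\ell$ and $G'\in\mathrm{Cl}_k$. For $y=(y',x)$, we have $A_{G,y}=(A_{G',y'})_{H,x}$. Apply the triangle inequality over $y'$, and then (A2) with $B=A_{G',y'}$. Since $\mathbb E_{G'}\mu(A_{G',y'})=\mu(A)$,

$$
\mathbb E_G|F_G(u)|\le2\Big(2^{-\ell/20}\mu(A)+2^{2\ell-\ell^2/100}\Big).
$$

Finally, $2^b\le2^{1+k/40}$ and $39k/40\le\ell\le k$. The expected sum in (A3) is thus at most

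$$
4\cdot2^{-19k/800}\mu(A)+2^{2+k/40+2k-(39k/40)^2/100}\le4\cdot2^{-k/50}\mu(A)+2^{5k-k^2/110}.\qquad\blacksquare
$$

### 3. All Stages

*Proof of Theorem 3.* Let $w_k(A)$ be the supremum of $\Pr[S\in A]$ over causal responses on $k$ qubits, with $w_0(A)=\mu(A)$. The reported state always belongs to a uniformly random stabilizer basis. This basis contains $2^k\mu(A)$ elements of $A$ on average, so

$$
w_k(A)\le2^k\mu(A).\tag{A4}
$$

Given $G_1$ and $z_1$, causality leaves the later gates uniform and independent, and the remaining response is again causal. Hence

$$
w_k(A)\le\mathbb E_G\max_yw_{k-b(k)}(A_{G,y}).\tag{A5}
$$

Put $\alpha=1-1/t$ and $k_*=110(t+6)\ge880$. Define the nondecreasing sequence

$$
L_k=2^{k_*}\prod_{k_*<j\le k}\big(1+5\cdot2^{-j/50}\big)\le2^{k_*+1}.
$$

We prove $w_k(A)\le L_k\mu(A)^\alpha$ by induction on $k$. If $k\le k_*$, or if $\mu(A)\le2^{-tk}$, this follows from (A4). Otherwise,

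$$
2^{5k-k^2/110}\le2^{-k-tk}\le2^{-k}\mu(A).
$$

Then (A5), the induction hypothesis, concavity of $x^\alpha$ and Lemma 5 give

$$
w_k(A)\le L_{k-1}\Big(\mathbb E_G\max_y\mu(A_{G,y})\Big)^\alpha\le L_{k-1}\big(1+5\cdot2^{-k/50}\big)\mu(A)^\alpha=L_k\mu(A)^\alpha .
$$

This proves (2).

For the moment bound, take $t=r+1$ and $L=2^{k_*+1}$. The set $A=\{\nu_\pi>\lambda\}$ satisfies $\lambda\mu(A)\le\Pr[S\in A]$, so (2) gives $\mu(A)\le(L/\lambda)^{r+1}$. Integrating this tail,

$$
\|\nu_\pi\|_r^r\le L^r+\int_L^\infty r\lambda^{r-1}(L/\lambda)^{r+1}\,d\lambda=(r+1)L^r\le K_r^r.\qquad\blacksquare
$$

## Appendix B: Proof of the Sample Complexity

### 1. Domination by a Causal Response

*Proof of Lemma 6.* Define $W$ on histories $h=(G_1,z_1,\dots,G_j,z_j)$ by backward induction. On complete histories, let $W(h)=|\pi(z|\mathbf G)-\pi^\circ(z|\mathbf G)|$. On the others, let

$$
W(h)=\max_G\sum_yW(h,G,y).
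$$

The maximizing gates form a rule of the kind allowed in Definition 1. Under this rule, the $\ell^1$ distance between the actual and ideal laws is $W(\emptyset)$. Thus $W(\emptyset)\le2\eta$.

For every $h$ and $G$, we have $\sum_yW(h,G,y)\le W(h)$. So there is a probability distribution $\tau(\cdot|h,G)$ with $W(h,G,y)\le W(h)\,\tau(y|h,G)$ for all $y$. These distributions define a causal response $\tau$. Multiplying along a history gives $|\pi-\pi^\circ|\le2\eta\tau$.

The map $\pi\mapsto\nu_\pi$ is linear and positive. Hence $|\nu_\pi-\nu_{\pi^\circ}|\le2\eta\nu_\tau$, and Theorem 3 applies to $\tau$. $\blacksquare$

### 2. Bias and Variance

We use one published fact about perfect measurements ([3]; see also [4, App. A]). Define

$$
Y^\circ(U)=(d+1)\sum_a\langle a|U\rho U^\dagger|a\rangle\langle a|U\sigma U^\dagger|a\rangle-1 .
$$

Its mean is $\mathrm{Tr}[\rho\sigma]$ when $U$ is drawn from a 2-design. Its variance is $O(1/d)$, uniformly in the states, when $U$ is drawn from a 4-design.

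*Proof of Theorem 2.* Fix a round and its unitary $V$. The stabilizer bases partition $\mathrm{Stab}_n$ into sets of size $d$, and $\mathcal B(C)$ is uniform among them. Given $C$, the circuit of each shot is a uniform staged circuit conditioned on $\mathcal B(G_R\cdots G_1)=\mathcal B(C)$. A shot with response $\pi$ therefore satisfies

$$
\Pr[S=s\mid V,C]=\nu_\pi(s)/d,\qquad s\in\mathcal B(C).\tag{B1}
$$

Given $V$ and $C$, the shots are independent.

Let $f$ and $g$ be the averages of $\nu_\pi$ over the $m$ shots of the two platforms. Their ideal versions are $f^\circ(s)=d\langle s|V\rho V^\dagger|s\rangle$ and $g^\circ(s)=d\langle s|V\sigma V^\dagger|s\rangle$. Ideal responses are causal, so all four functions have $L^4$ norm at most $K=K_4$. Lemma 6 gives

$$
\|f-f^\circ\|_4\le2\eta K,\qquad\|g-g^\circ\|_4\le2\eta K .
$$

*Systematic error.* By (B1),

$$
Y:=\mathbb E[X\mid V,C]=\frac{d+1}{d^2}\sum_{s\in\mathcal B(C)}f(s)g(s)-1 .
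$$

The same formula with $f^\circ,g^\circ$ gives $Y^\circ=Y^\circ(CV)$. A uniform element of $\mathcal B(C)$ is a uniform stabilizer state. Jensen's and Hölder's inequalities therefore yield

$$
\big(\mathbb E_C|Y-Y^\circ|^2\big)^{1/2}\le\tfrac32\|fg-f^\circ g^\circ\|_2\le6K^2\eta.\tag{B2}
$$

*Shot noise.* Two collision indicators are conditionally independent unless they share a shot. Bounding each remaining covariance by the expectation of the product gives

$$
\mathrm{Var}(X\mid V,C)\le(d+1)^2\sum_{s\in\mathcal B(C)}\left[\frac{fg}{d^2m^2}+\frac{f^2g+fg^2}{d^3m}\right](s).
$$

Averaging over $C$ and using Hölder's inequality again,

$$
\mathbb E\,\mathrm{Var}(X\mid V,C)\le\frac94\left(\frac{dK^2}{m^2}+\frac{2K^3}m\right).\tag{B3}
$$

*Fluctuation of the basis.* The unitary $CV$ is always a 2-design, so $\mathbb EY^\circ=\mathrm{Tr}[\rho\sigma]$. In general, $\mathrm{Var}\,Y^\circ\le\frac94K^4$. If $\mathcal E$ is a 4-design, so is the law of $CV$, and $\mathrm{Var}\,Y^\circ=O(1/d)$. The square of $Y^\circ$ is the expectation of a four-copy observable of norm at most $d^2$. A design error of $d^{-3}$ in diamond norm thus adds at most $1/d$ to the variance.

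Now write

$$
\hat\omega-\mathrm{Tr}[\rho\sigma]=\frac1N\sum_t(X_t-Y_t)+\frac1N\sum_t\big(Y_t^\circ-\mathrm{Tr}[\rho\sigma]\big)+\frac1N\sum_t(Y_t-Y_t^\circ).
$$

Each of the first two sums has independent centered terms. The last average has $L^2$ norm at most $6K^2\eta$ by (B2). Together with (B3) and the variance bound for $Y^\circ$, this proves (1).

For the copy bounds, put $\delta=\varepsilon/(20c)$, where we may assume $c\ge1$. When $v=1$, choose $m=\lceil\sqrt d\rceil$ and $N=\lceil\delta^{-2}\rceil$. When $v=1/d$, choose $m=\lceil\min\{\sqrt d/\delta,d\}\rceil$ and $N=\lceil1/(d\delta^2)\rceil$. In both cases, each term under the square root in (1) is at most $\delta^2$. Markov's inequality for the squared error completes the proof. $\blacksquare$

## Appendix C: Proof of the Lower Bound

We make a common Haar state indistinguishable from the maximally mixed state. Throughout, set

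$$
\Lambda=2n,\qquad M=\frac{16\Lambda^2}\eta,\qquad r=\frac\Lambda{8eM}=\frac\eta{256en}.
$$

### 1. Moment Matching

**Lemma 8.** Let $x$ be exponential with mean one. There are nonnegative random variables $J_0,J_1$, independent of $x$, with $\log\mathbb Ee^{J_i/M}\le2\eta/(7M)$ and the following property. If $w_0=1+J_0$ and $w_1=x+J_1$, then the mixtures $\mathrm{Poisson}(rw_0)$ and $\mathrm{Poisson}(rw_1)$ are within total variation distance $d^{-4}$.

*Proof.* For a polynomial $P$ of degree less than $\Lambda$, we have $\mathbb EP(x)-P(0)=\sum_{i\ge1}P^{(i)}(0)$. By Markov's polynomial inequality, each differentiation multiplies the supremum norm on $[0,M]$ by at most $2\Lambda^2/M=\eta/8$. The functional $P\mapsto\mathbb EP(x)-P(0)$ therefore has norm at most $\eta/7$. By the Hahn–Banach and Riesz theorems, it is represented by $\tau_0-\tau_1$, where $\tau_0,\tau_1$ are positive measures on $[0,M]$ of mass at most $\eta/7$.

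Let $J_i$ be the nonnegative infinitely divisible variable with

$$
\log\mathbb Ee^{zJ_i}=\int\frac{e^{zy}-1}y\,d\tau_i(y),
$$

where the integrand is $z$ at $y=0$. At $z=1/M$ the integrand is at most $2/M$, which gives the exponential moment bound.

The $j$-th cumulants of $w_1$ and $w_0$ differ by

$$
\delta_j=(j-1)!-\mathbf 1[j=1]-\int y^{j-1}\,d(\tau_0-\tau_1).
$$

Thus $\delta_j=0$ for $j\le\Lambda$, and $|\delta_j|\le j!+M^j$ always. The probability generating functions of the two Poisson mixtures differ by the factor $e^{\Delta(u)}$, where

$$
\Delta(u)=\sum_{j>\Lambda}\frac{\delta_jr^j(u-1)^j}{j!}.
$$

The $\ell^1$ norm of the coefficients of $\Delta$ is at most

$$
\sum_{j>\Lambda}\Big[(2r)^j+(2erM/j)^j\Big]\le2\sum_{j>\Lambda}4^{-j}\le d^{-4}.
$$

This norm is submultiplicative, so the total variation distance is at most $(e^{d^{-4}}-1)/2\le d^{-4}$. $\blacksquare$

### 2. Decoupling the Rounds

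**Lemma 9.** Draw independent Haar unitaries $U_t$ and perform $k_t$ perfect shots with $U_t$, where $\sum_tk_t=s\le d/14$. Let $\mathsf P$ be the law of all unitaries and outcomes when the input is one common Haar state. Let $\mathsf Q$ be the law when each round has its own independent Haar state. Then $\chi^2(\mathsf P\|\mathsf Q)=O(s/d)$.

*Proof.* Write $(a)_i$ and $a^{(i)}$ for falling and rising factorials. Under $\mathsf Q$, a sequence of $k$ outcomes with occupation numbers $\mathbf n$ has probability $\prod_an_a!/d^{(k)}$, whatever the unitary. Expanding the squared likelihood ratio gives

$$
1+\chi^2=\mathbb E_\theta\prod_tF_{k_t}(\theta),\qquad F_k(\theta)=D_k\,\mathbb E\sum_{\mathbf n}|\langle\mathbf n|u^{\otimes k}\rangle|^2\,|\langle\mathbf n|v^{\otimes k}\rangle|^2 .
$$

Here $\theta$ is the squared overlap of two independent Haar states, and $(u,v)$ is a Haar rotated pair with that squared overlap. The vectors $|\mathbf n\rangle$ form the occupation basis of the symmetric subspace, whose dimension is $D_k=d^{(k)}/k!$.

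Let $\Pi_i$ project onto the symmetric states with exactly $i$ particles in mode $u$. Averaging over the component of $v$ orthogonal to $u$ gives

$$
F_k(\theta)=\sum_{i=0}^k\binom ki\theta^i(1-\theta)^{k-i}\frac{D_k}{\mathrm{Tr}\,\Pi_i}\,q_i,\qquad q_i=\mathbb E_u\sum_{\mathbf n}|\langle\mathbf n|u^{\otimes k}\rangle|^2\langle\mathbf n|\Pi_i|\mathbf n\rangle .
$$

Since $\mathrm{Tr}\,\Pi_i=\binom{d-2+k-i}{k-i}$ and $k\le d$,

$$
\frac{D_k}{\mathrm{Tr}\,\Pi_i}=\frac{(d+k-1)_{i+1}}{(d-1)\,(k)_i}\le\Big(1+\frac k{d-1}\Big)\frac{(2d)^i}{(k)_i}.
$$

Let $c_u$ be the annihilation operator of mode $u$. Then $\Pi_i\le(c_u^\dagger)^ic_u^i/i!$. With $\kappa$ ranging over multi-indices,

$$
\big\|c_u^i|\mathbf n\rangle\big\|^2=\sum_{|\kappa|=i}\Big(\frac{i!}{\kappa!}\Big)^2\prod_a|u_a|^{2\kappa_a}(n_a)_{\kappa_a}.
$$

The multinomial average of $\prod_a(n_a)_{\kappa_a}$ is $(k)_i\prod_a|u_a|^{2\kappa_a}$. The Haar average of $\prod_a|u_a|^{4\kappa_a}$ is $\prod_a(2\kappa_a)!/d^{(2i)}$. There are $d^{(i)}/i!$ multi-indices, so

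$$
q_i\le\frac{(k)_i\,i!}{d^{(2i)}}\sum_{|\kappa|=i}\prod_a\binom{2\kappa_a}{\kappa_a}\le(k)_i\,\frac{4^id^{(i)}}{d^{(2i)}}\le(k)_i\Big(\frac4d\Big)^i .
$$

Hence $F_k(\theta)\le(1+k/(d-1))(1+7\theta)^k$. Using $\mathbb E\theta^i\le i!/d^i$, we conclude that

$$
1+\chi^2\le e^{s/(d-1)}\,\mathbb Ee^{7s\theta}\le\frac{e^{s/(d-1)}}{1-7s/d}.\qquad\blacksquare
$$

### 3. The Hard Instances

*Proof of Theorem 7.* Suppose $T=\sum_tm_t\le rd/8$. In particular, $N\le d$. We construct two random instances.

- In case 0, $\rho=\sigma=I/d$. Set $\Gamma=d$.
- In case 1, $\rho=\sigma$ is a Haar pure state. Let $\Gamma$ be a sum of $d$ independent exponentials with mean one.

Partition the unitary group into $d^3$ cells of equal Haar measure. In case $i$, draw independently for each cell a copy of $\Gamma$ and $d$ independent copies $J(a)$ of $J_i$, indexed by strings $a$. Let $\Sigma=\sum_aJ(a)$. For unitaries in that cell, replace the outcome with probability $\Sigma/(\Gamma+\Sigma)$ by a string drawn in proportion to $J(a)$. If this probability exceeds $\eta$, make no replacement. Every realization is a fixed $\eta$-replacement error.

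We compare the two data distributions in three steps. All $o(1)$ terms are uniform in $\eta\ge2^{-n/3}$.

First, the $U_t$ lie in distinct cells except with probability at most $1/d$. In each cell, $\Gamma\ge d/2$ except with probability $e^{-\Omega(d)}$. By Lemma 8 and Chernoff's bound,

$$
\Pr[\Sigma>\eta d/2]\le e^{-3\eta d/(14M)}\le e^{-\Omega(2^{n/3}/n^2)}.
$$

At a cost $o(1)$ in total variation, we may therefore draw $(\Gamma,J)$ afresh in each round and drop the cutoff at $\eta$.

Second, the faulty data are now a fixed randomized function of the ideal data. Apply Lemma 9 with $s=2T=O(d/n)$. At a further cost $o(1)$, we may give each round of case 1 its own Haar state $\psi_t$, common to both platforms. The numbers $\Gamma|\langle a|U_t|\psi_t\rangle|^2$ are then independent exponentials with mean one, and they are independent of $U_t$.

In case $i$, round $t$ thus consists of $2m_t$ independent samples from a distribution proportional to $d$ independent copies $w(a)$ of $w_i$. The rounds are independent of one another and of the unitaries.

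Third, suppose we instead observe counts $\mathrm{Poisson}(rw(a))$ for every string in every round. By Lemma 8, the two cases are then within total variation distance $Nd\cdot d^{-4}\le d^{-2}$. In each round, the total count is at least $rd/4\ge2m_t$ except with probability $e^{-\Omega(rd)}$. Ordering the counted strings at random and keeping the first $2m_t$ reproduces the required samples, up to total error $o(1)$.

The original data distributions are therefore within total variation distance $o(1)$. Their inner products are $1/d$ and $1$, so an estimator with the stated guarantee would force this distance to be at least $1/3$. For large $n$ this is a contradiction. Hence

$$
T>\frac{rd}8=\frac{\eta\,2^n}{2048\,e\,n}.\qquad\blacksquare
$$
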